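\documentclass[a4paper, 12pt, reqno]{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1.15in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Yb}[1]{\overline{Y^{#1}}}

\begin{document}

\title{The Exact Price of Adaptive Winsorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the terms of an importance sampling estimator take both signs, the biases from winsorizing the two tails can cancel, and the best winsorization level can improve the rate of convergence. This paper determines the cost of not knowing that level. Over all distributions with a finite mean, the smallest constant in an oracle inequality holding with probability $1-\delta$ is $\sqrt{2\log\log n}+\Phi^{-1}(1-\delta)+o(1)$, where $n$ is the sample size. The lower bound applies to every estimator. The upper bound comes from an explicit rule, whose finite-sample guarantee has leading constant one on the bias and needs neither a pre-chosen set of levels nor a skewness condition.
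\end{abstract}

\maketitle

\section{Introduction} \label{sec:introduction}

Importance sampling estimates $\theta=\int f(x)p(x)\,dx$ by drawing $X_1,\ldots,X_n$ from a proposal density $q$ and averaging the terms $Y_i=f(X_i)p(X_i)/q(X_i)$. These terms often have infinite variance. Throughout, $Y,Y_1,\ldots,Y_n$ are independent with a common law $P$, about which nothing is assumed except that it has a finite mean $\theta$. An estimator is a measurable function of $Y_1,\ldots,Y_n$, and $\overline{Y}$ is their average.

A standard remedy for heavy tails is to winsorize (see \cite{ionides}). For $M\geq0$ write $y^M=\max(-M,\min(y,M))$ and $\Yb{M}=\frac1n\sum_{i=1}^nY_i^M$. Let $m(M)$ and $\sigma(M)$ be the mean and standard deviation of $Y^M$, and let $\hat\sigma(M)^2=\frac1n\sum_{i=1}^n(Y_i^M-\Yb{M})^2$. The smallest non-increasing bound on the bias, and the error of an oracle that balances it against the standard deviation, are
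\begin{equation*}
b(M)=\sup_{M'\geq M}|m(M')-\theta|,\qquad
\mathcal{R}_n(P)=\inf_{M\geq0}\left\{b(M)+\frac{\sigma(M)}{\sqrt n}\right\}.
\end{equation*}
If $Y$ stochastically dominates $-Y$, or is dominated by it, then $b(M)$ is the absolute bias itself \cite[Proposition 3]{orenstein}.

Orenstein \cite{orenstein} selects a level from a finite set $\Lambda$ by the Balancing Principle of Lepskii \cite{lepskii}. He bounds the resulting error by $4.25\min_{M\in\Lambda}\{b(M)+t\hat\sigma(M)/\sqrt n\}$, outside an event of probability at most
\begin{equation} \label{eq:source}
2|\Lambda|\left(1-\Phi\left(t\sqrt{\frac{n}{n+t^2}}\right)+\frac{25K}{\sqrt n}\right).
\end{equation}
Here $\Phi$ is the standard normal distribution function and $K$ bounds the standardized third absolute moments of the variables $Y^M$.

The strength of this oracle depends on the signs of the terms. If $Y\geq0$, then $\E|Y-Y^M|=b(M)$, so $\E|\overline Y-\theta|\leq2\mathcal{R}_n(P)$. Plain importance sampling is then within a factor $2/\delta$ of the oracle with probability at least $1-\delta$. Signed terms behave differently. Let $p$ and $q$ be the $N(0,1)$ and $N(0,1/4)$ densities and let $f(x)=\operatorname{sign}(x+1)$. The tails of $Y$ are regularly varying with index $4/3$, so by the stable limit theorem $\overline Y$ has error of order $n^{-1/4+o(1)}$. However, the two tails cancel beyond the level $e^{3/2}/2$, which gives $\mathcal{R}_n(P)\leq2.25/\sqrt n$.

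How much of this gain is available to someone who does not know whether, or from which level on, the tails cancel? Define the \emph{price of adaptation} $\kappa_n(\delta)$ as the infimum of all $\kappa$ for which some estimator $T$ satisfies
\begin{equation} \label{eq:price}
\P\big[|T-\theta|\leq\kappa\,\mathcal{R}_n(P)\big]\geq1-\delta\quad\text{for every $P$ with a finite mean.}
\end{equation}
The bound (\ref{eq:source}) does not show that $\kappa_n(\delta)$ is finite, since the levels form a continuum and $K$ is unbounded. The main result of this paper evaluates it.

\begin{theorem} \label{thm:intro}
For every $\delta\in(0,1)$, as $n\to\infty$,
\begin{equation*}
\kappa_n(\delta)=\sqrt{2\log\log n}+\Phi^{-1}(1-\delta)+o(1).
\end{equation*}
The upper bound is attained by winsorizing at a level chosen from the data, with a rule that does not depend on $\delta$. The lower bound holds even if (\ref{eq:price}) is required only for finitely supported laws under which $Y$ stochastically dominates $-Y$.
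\end{theorem}

The reason for the iterated logarithm is that a level should be measured by $n\sigma(M)^2/M^2$, which acts as an effective number of observations of size about $M$. However widely the data are spread, this number is at most $n$, so there are only about $\log n$ essentially different levels. This is special to winsorization. If large terms are discarded instead, the price is at least $(1+o(1))\sqrt{2\log n}$ (Subsection \ref{subsec:discarding}). The finite-sample form of the upper bound is Theorem \ref{thm:finite}, which holds for every $n$, every confidence level and every $P$.

Trimmed means and related estimators attain optimal rates under moment conditions (see \cite{lugosi}, \cite{oliveira} and \cite{catao}), and \cite{dang} gives a distribution-dependent bound assuming only a mean. That bound refers to the single level cutting off a fraction of order $\log(1/\delta)/n$ of the law, and it is of order $n^{-1/4+o(1)}$ in the example above. Faster rates are obtained in \cite{gupta} by assuming exact symmetry. Balancing over finitely many candidates is also used in off-policy evaluation \cite{su}. The closest precedent for the order of the price is in a different problem: adaptive estimation of a tail index costs a factor of order $\sqrt{\log\log n}$ (see \cite{carpentier} and \cite{boucheron}).

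\section{Theoretical Results} \label{sec:theory}

The upper bound combines a deterministic selection rule with a confidence band for the curve $m$. The rule is Lepskii's. The following proposition shows that, along a continuous path of estimators, it loses nothing on the bias.

\begin{proposition}[Balancing Principle on a continuum] \label{prop:balancing}
Let $\Lambda\subset[0,\infty)$ be a closed interval and let $M\mapsto\hat E^M$ be continuous on $\Lambda$. Suppose $|\hat E^M-\theta|\leq b(M)+w(M)$ on $\Lambda$, where $b\geq0$ is non-increasing and $w\geq0$. Call $M$ \emph{admissible} if
\begin{equation*}
|\hat E^M-\hat E^{M'}|\leq w(M')\quad\text{for all $M'\geq M$ in $\Lambda$.}
\end{equation*}
If some level is admissible, there is a smallest one, $M_*$, and
\begin{equation} \label{eq:two_cases}
|\hat E^{M_*}-\theta|\leq
\begin{cases}
|\hat E^M-\theta|+w(M), & M\geq M_*,\\
\max\{|\hat E^M-\theta|,\,b(M)\}, & M<M_*.
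\end{cases}
\end{equation}
In particular, $|\hat E^{M_*}-\theta|\leq\inf_{M\in\Lambda}\{b(M)+2w(M)\}$.
\end{proposition}

\begin{proof}
By continuity, a decreasing limit of admissible levels is admissible, so $M_*$ exists. The case $M\geq M_*$ is the triangle inequality.

Let $M<M_*$, put $\Delta=\max\{|\hat E^M-\theta|,b(M)\}$, and suppose $\hat E^{M_*}>\theta+\Delta$. There is a largest $M_0\in[M,M_*)$ with $\hat E^{M_0}=\theta+\Delta$. For every $M'\geq M_0$,
\begin{equation*}
\hat E^{M'}\leq\theta+b(M')+w(M')\leq\hat E^{M_0}+w(M').
\end{equation*}
In the other direction, $\hat E^{M'}\geq\hat E^{M_0}$ for $M'\in[M_0,M_*]$, while for $M'\geq M_*$,
\begin{equation*}
\hat E^{M'}\geq\hat E^{M_*}-w(M')\geq\hat E^{M_0}-w(M').
\end{equation*}
Thus $M_0$ is admissible, contradicting the choice of $M_*$. The case $\hat E^{M_*}<\theta-\Delta$ is symmetric.
\end{proof}

Continuity is needed here. Take just two levels, with $(\hat E^1,\hat E^2)=(0,2)$ and $w=(0,1)$. These data are compatible with $\theta=3$, $b=(3,0)$ and also with $\theta=1/2$, $b=(1/2,1/2)$. Either selection has error $3\min\{b+w\}$ in one of the two scenarios.

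The confidence band starts from a comparison with Brownian motion.

\begin{proposition} \label{prop:maximal}
Let $g_1,\ldots,g_k$ and $0\leq V_1\leq\cdots\leq V_k$ be bounded measurable functions such that $|g_{j+1}-g_j|\leq V_{j+1}-V_j$ for all $j<k$. Then
\begin{equation*}
\E\max_{j}\sum_{i=1}^n\big(g_j(Y_i)-\E g_j(Y)\big)\leq2\sqrt{n\,\E[V_k(Y)^2-V_1(Y)^2]}.
\end{equation*}
\end{proposition}

\begin{proof}
Symmetrize, and use Jensen's inequality to replace the random signs by independent standard normal variables $\gamma_i$. This bounds the left side by $2\sqrt{\pi/2}\,\E\max_j\sum_i\gamma_ig_j(Y_i)$. Condition on the sample and set $t_j=\sum_iV_j(Y_i)^2$. For $j\leq j'$,
\begin{equation*}
\sum_{i=1}^n(g_{j'}(Y_i)-g_j(Y_i))^2\leq\sum_{i=1}^n(V_{j'}(Y_i)-V_j(Y_i))^2\leq t_{j'}-t_j.
\end{equation*}
The Sudakov--Fernique inequality states that increasing the variances of all increments of a centered Gaussian vector cannot decrease its expected maximum. Hence, for a standard Brownian motion $W$, the conditional expectation is at most $\E\max_jW(t_j)\leq\sqrt{2(t_k-t_1)/\pi}$. Average over the sample and apply Jensen's inequality.
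\end{proof}

For $M>0$ define
\begin{equation*}
\nu(M)=\frac{n\sigma(M)^2}{M^2},\qquad\hat\nu(M)=\frac{n\hat\sigma(M)^2}{M^2},\qquad g_M(y)=\frac{y^M-m(M)}{M},
\end{equation*}
and set $\nu(0)=\hat\nu(0)=0$. Then $\nu,\hat\nu\leq n$ and $|g_M|\leq2$. The fluctuations of the winsorized mean and variance are governed by
\begin{equation*}
S(M)=\sum_{i=1}^ng_M(Y_i),\qquad Q(M)=\frac12\sum_{i=1}^n\big(g_M(Y_i)^2-\E[g_M(Y)^2]\big).
\end{equation*}

Two elementary facts will be used repeatedly. First, $|y^M-\tilde y^M|$ is non-decreasing in $M$ for all $y,\tilde y$, and hence so are $\sigma$ and $\hat\sigma$. Second, let $\mu$ be a median of $Y$. Then $\mu^M$ is a median of $Y^M$, so it lies within $\sigma(M)$ of $m(M)$, and
\begin{equation} \label{eq:median}
\E[(Y^M-\mu^M)^2]\leq2\sigma(M)^2.
\end{equation}

The next result is the key step. The levels with $\nu(M)\leq v$ can span arbitrarily many orders of magnitude, but their complexity does not depend on $P$, $n$ or $v$.

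\begin{proposition} \label{prop:cells}
Let $\mathcal{M}$ be a finite set of positive levels on which $\nu\leq v$, and let $N\geq1$ be an integer. Then $\mathcal{M}$ can be partitioned into at most $N$ cells such that, on every cell, each of $S,-S,Q,-Q$ has expected maximum at most $80\sqrt{v/N}$.
\end{proposition}

\begin{proof}
Replacing $Y$ by $-Y$ if necessary, assume $\mu\geq0$. Put $\varphi_M(y)=(y^M-\mu^M)/M$, so that $g_M=\varphi_M-\E\varphi_M(Y)$. For $y\geq0$, with $a=\min(y,\mu)$ and $c=\max(y,\mu)$,
\begin{equation*}
|\varphi_M(y)|=
\begin{cases}
(1-a/M)_+, & M\leq c,\\
(c-a)/M, & M\geq c.
\end{cases}
\end{equation*}
For $y<0$, $|\varphi_M(y)|=\min(|y|/M,1)+\min(\mu/M,1)$. In both cases $\varphi_M(y)$ does not change sign as $M$ varies, and its absolute value is unimodal in $M$. Its total variation along $\mathcal{M}$ is therefore at most $2F(y)$, where $F=\max_{M\in\mathcal{M}}|\varphi_M|$.

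To bound $F$, compare two levels $M\leq M'$ lying in the same one of three ranges.

(i) In $(0,\mu]$, $|\varphi_M|\leq2|\varphi_{M'}|$. Indeed, $|\varphi_M(y)|$ is non-decreasing there if $y\geq0$, and lies in $[1,2]$ if $y<0$.

(ii) In $(\mu,2\mu]$, $|\varphi_M|\leq2|\varphi_{M'}|$, because $M|\varphi_M|$ is non-decreasing.

(iii) In $(2\mu,\infty)$, $|\varphi_{M'}|\leq2|\varphi_M|$. If $y\leq M$, then $|\varphi_{M'}(y)|\leq|\varphi_M(y)|$. If $y>M$, then $|\varphi_M(y)|\geq1/2$ and $|\varphi_{M'}(y)|\leq1$.

So $F$ is at most twice the maximum of $|\varphi_M|$ over three fixed elements of $\mathcal{M}$, and (\ref{eq:median}) gives $\E[F(Y)^2]\leq24v/n$.

List $\mathcal{M}$ as $M_1<\cdots<M_k$ and let $V_j=\sum_{l<j}|g_{M_{l+1}}-g_{M_l}|$. Then $V_k\leq2F+2\E F(Y)$, so
\begin{equation*}
n\E[V_k(Y)^2]\leq16n\E[F(Y)^2]\leq400v.
\end{equation*}
Cut $[0,400v]$ into $N$ intervals of equal length and group the levels $M_j$ according to the interval containing $n\E[V_j(Y)^2]$. On each cell, Proposition \ref{prop:maximal} bounds the expected maxima of $\pm S$ by $40\sqrt{v/N}$. Since $x\mapsto x^2/2$ is $2$-Lipschitz on $[-2,2]$, the same proposition with $2V_j$ in place of $V_j$ gives the bound for $\pm Q$.
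\end{proof}

The estimator can now be defined. Given $\alpha\in(0,1)$, let
\begin{equation*}
L=20+\log\frac1\alpha,\qquad\ell(v)=L+\log\log\left(e+\frac{ev}{L}\right),\qquad h(v)=\ell(v)+4\log\ell(v).
\end{equation*}
Note that $h$ is increasing and $L+11\leq h\leq1.6\,\ell$. Set
\begin{equation} \label{eq:width}
w(M)=\hat\sigma(M)\sqrt{\frac{2h(\hat\nu(M))}{n}}+\frac{11\,M\,h(\hat\nu(M))}{n}
\end{equation}
and choose the level
\begin{equation} \label{eq:rule}
M_*=\min\left\{M\geq0\ :\ |\Yb{M}-\Yb{M'}|\leq w(M')\ \text{ for all }M'\geq M\right\}.
\end{equation}
The set in (\ref{eq:rule}) contains $\max_i|Y_i|$, so it is not empty.

\begin{theorem} \label{thm:finite}
For every $n\geq1$, $\alpha\in(0,1)$ and $P$ with a finite mean, the following holds with probability at least $1-\alpha$. Simultaneously for all $M\geq0$,
\begin{equation} \label{eq:band}
|\Yb{M}-m(M)|\leq w(M),\qquad\sqrt{\hat\nu(M)}\leq\sqrt{\nu(M)}+3\sqrt{h(\nu(M))},
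\end{equation}
and consequently
\begin{equation} \label{eq:oracle}
|\Yb{M_*}-\theta|\leq\inf_{M\geq0}\{b(M)+2w(M)\}.
\end{equation}
\end{theorem}

The band is an analogue for winsorized means of the iterated logarithm bound for the standardized empirical distribution function \cite{jaeschke}. The proof peels on the variance, as in the theory of ratio-type empirical processes \cite{gine}.

\begin{proof}
By Proposition \ref{prop:balancing}, (\ref{eq:band}) implies (\ref{eq:oracle}), and (\ref{eq:band}) is trivial at $M=0$.

The tool is Bousquet's inequality \cite{bousquet}, in the following form. Let $Z=\max_g\sum_ig(Y_i)$ over a finite class of functions with $\E g(Y)=0$, $|g|\leq2$ and $n\E[g(Y)^2]\leq v$. Then for $x>0$, with probability at least $1-e^{-x}$,
\begin{equation} \label{eq:bousquet}
Z\leq\E Z+\sqrt{2x(v+4\E Z)}+\frac{2x}{3}\leq\sqrt{2xv}+7\,\E Z+x.
\end{equation}
The second inequality uses $\sqrt{8x\E Z}\leq x/3+6\E Z$. When $\nu(M)\leq v$, the summands of both $\pm S(M)$ and $\pm Q(M)$ satisfy these conditions, since $g_M^4/4\leq g_M^2$.

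Write $\nu=\nu(M)$, $\hat\nu=\hat\nu(M)$, $\bar\nu=\nu+L$ and $h_0=h(\nu)-3$. The first step is to show that, with probability at least $1-\alpha$,
\begin{equation} \label{eq:population_band}
\max\{|S(M)|,|Q(M)|\}\leq B:=\sqrt{2h_0\bar\nu}+h_0\quad\text{for all }M>0.
\end{equation}
Both sides are continuous in $M$, so it suffices to prove this on an arbitrary finite set of levels, and then let the set increase to the positive rationals.

For each integer $d\geq1$ put
\begin{equation*}
\ell_d=L+\log d,\qquad h_d=\ell_d+4\log\ell_d,\qquad J_d=\lceil h_d\rceil\leq2\ell_d,\qquad x_d=h_d-6.
\end{equation*}
For each of the values $v=Le^{d-1+j/J_d}$, $1\leq j\leq J_d$, apply Proposition \ref{prop:cells} with $N=560^2J_d$ to the levels with $\nu\leq v$. Then apply (\ref{eq:bousquet}) with $x=x_d$ to the four processes on each cell. The total probability of failure is at most
\begin{equation*}
\sum_{d\geq1}4\cdot560^2J_d^2e^{-x_d}\leq16\cdot560^2e^{6-L}\sum_{d\geq1}\frac{1}{d(L+\log d)^2}\leq e^{20-L}=\alpha,
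\end{equation*}
because the last sum is at most $L^{-2}+L^{-1}\leq0.053$.

Suppose there is no failure. Given $M$, take $d$ with $Le^{d-1}\leq\bar\nu<Le^d$. Then $h_d\leq h(\nu)$, and one of the values above satisfies $\bar\nu\leq v\leq\bar\nu e^{1/h_d}$. For this value,
\begin{equation*}
\max\{|S(M)|,|Q(M)|\}\leq\sqrt v\,\big(\sqrt{2x_d}+h_d^{-1/2}\big)+x_d.
\end{equation*}
Since $e^{1/h_d}\leq1+1/(h_d-1)$,
\begin{equation*}
e^{1/h_d}\big(\sqrt{2x_d}+h_d^{-1/2}\big)^2\leq e^{1/h_d}(2x_d+3)\leq2x_d+5\leq2h_0,
\end{equation*}
and (\ref{eq:population_band}) follows.

The second step is to replace $\nu$ by $\hat\nu$. The identity $\hat\nu=\nu+2Q(M)-S(M)^2/n$ and the bound $|S(M)|\leq2n$ give $\nu-4B\leq\hat\nu\leq\nu+2B$. Recall that $L\leq h_0$. The upper inequality implies $\hat\nu\leq(\sqrt{\bar\nu}+\sqrt{2h_0})^2$, which proves the second part of (\ref{eq:band}). The lower inequality implies $(\sqrt{\bar\nu}-\sqrt{8h_0})^2\leq\hat\nu+13h_0$. Hence
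\begin{equation} \label{eq:nu_lower}
\sqrt{\bar\nu}\leq\sqrt{\hat\nu}+6.5\sqrt{h_0},\qquad|S(M)|\leq\sqrt{2h_0\hat\nu}+11h_0.
\end{equation}
As $\Yb{M}-m(M)=MS(M)/n$, it remains to check that $h_0\leq h(\hat\nu)$.

The function $x+4\log x$ has slope at most $1.2$ for $x\geq20$, so it is enough to show $\ell(\nu)-\ell(\hat\nu)\leq2$. This is clear if $r=\ell(\nu)-L\leq2$. If $r>2$, then
\begin{equation*}
\frac{\bar\nu}{h_0}\geq\frac{\exp(e^r-1)}{1.6\,(1+r/20)}>300,
\end{equation*}
and (\ref{eq:nu_lower}) gives $\hat\nu\geq\bar\nu/e$. Therefore $\ell(\hat\nu)\geq L+\log(e^r-1)\geq\ell(\nu)-1$.
\end{proof}

The term of order $M/n$ in (\ref{eq:width}) accounts for mass that the sample may have missed. In terms of population quantities it reduces to a small remainder.

\begin{proposition} \label{prop:population}
There is an absolute constant $C$ such that, on the event of Theorem \ref{thm:finite}, for all $M\geq0$,
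\begin{equation*}
|\Yb{M_*}-\theta|\leq b(M)+C\sigma(M)\sqrt{\frac{h(\nu(M))}{n}}+C\,\frac{|m(M)|\,L}{n}.
\end{equation*}
\end{proposition}

\begin{proof}
At any level, $h(\nu)\leq2(\nu+L)$. Thus (\ref{eq:band}) gives $\hat\nu\leq38(\nu+L)$, and so $\ell(\hat\nu)\leq\ell(\nu)+2$. For an absolute constant $C_1$ it follows that
\begin{equation} \label{eq:w_population}
w(M)\leq C_1\frac Mn\sqrt{h(\nu(M))\,(\nu(M)+L)}.
\end{equation}
If $\nu(M)\geq L$, the claim follows from (\ref{eq:oracle}) and (\ref{eq:w_population}).

Otherwise let $c=\sigma(M)\sqrt{n/L}$ and $M_1=\min\{M,|m(M)|+c\}$. Then $\nu(M_1)\leq L$, so (\ref{eq:w_population}) bounds $w(M_1)$ by an absolute constant times $(|m(M)|+c)L/n$. For $M'\in[M_1,M]$,
\begin{equation*}
|m(M')-m(M)|\leq\E\big(|Y^M-m(M)|-c\big)_+\leq\frac{\sigma(M)}{4}\sqrt{\frac Ln}.
\end{equation*}
The last step uses $(x-c)_+\leq x^2/(4c)$ if $c>0$, and is trivial if $c=0$. Hence $b(M_1)\leq b(M)+\sigma(M)\sqrt{L/n}$. Apply (\ref{eq:oracle}) at the level $M_1$.
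\end{proof}

The remainder matters only for nearly constant data, and for such data it is enough not to winsorize. Let $H$ be the event that $Y_1,\ldots,Y_n$ are all positive or all negative, and $\max_i|Y_i|\leq2\min_i|Y_i|$. For $n\geq16$, use (\ref{eq:rule}) with $\alpha=1/\log\log n$ and define
\begin{equation*}
T_n=\overline Y\ \text{ on }H,\qquad T_n=\Yb{M_*}\ \text{ otherwise.}
\end{equation*}
On $H$ this amounts to winsorizing at $\max_i|Y_i|$.

\begin{theorem} \label{thm:upper}
Let $\lambda=\sqrt{2\log\log n}$. For every $z\in\R$,
\begin{equation*}
\limsup_{n\to\infty}\ \sup_P\ \P\big[|T_n-\theta|>(\lambda+z)\,\mathcal{R}_n(P)\big]\leq1-\Phi(z),
\end{equation*}
where the supremum is over all laws with a finite mean.
\end{theorem}

\begin{proof}
Take arbitrary sequences of laws $P=P_n$ and deterministic levels $M=M_n$, and abbreviate
\begin{equation*}
b=b(M),\quad s=\sigma(M)/\sqrt n,\quad\rho=b+s,\quad\nu=\nu(M),\quad\xi(M')=\Yb{M'}-m(M').
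\end{equation*}
For fixed $n$ and $P$, the events $\{|T_n-\theta|>(\lambda+z)\rho\}$ increase to the event in the statement as $\rho$ decreases to $\mathcal{R}_n(P)$, provided $\lambda+z>0$. So it suffices to show
\begin{equation} \label{eq:goal}
\limsup_{n\to\infty}\P\big[|T_n-\theta|>(\lambda+z)\rho\big]\leq1-\Phi(z).
\end{equation}
By passing to subsequences, each case distinction below may be assumed to go the same way for all $n$. The event of Theorem \ref{thm:finite} has probability tending to one, and the choice of $\alpha$ gives
\begin{equation*}
L=O(\log\lambda),\qquad h(\lambda^6)=O(\log\lambda),\qquad\sqrt{2h(n)}\leq\lambda+o(1).
\end{equation*}

(i) \emph{The event $H$ contributes nothing to (\ref{eq:goal}).} By symmetry, consider only the part $H_+$ on which the sample is positive. Let $\beta=\P[Y\leq0]$. If $n\beta>\lambda$, then $\P[H_+]\leq e^{-\lambda}\to0$. Suppose $n\beta\leq\lambda$, so that eventually $\beta\leq1/4$ and the median $\mu$ is positive.

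By (\ref{eq:median}), $(\mu^M)^2\beta\leq2\sigma(M)^2$, so $\mu^M\beta\leq\sqrt{2\lambda}\,s$. If $M<\mu$, then also
\begin{equation*}
2b\geq m(\mu)-m(M)\geq(\mu-M)(1/2-\beta)\geq(\mu-M)\beta.
\end{equation*}
In either case $\mu\beta\leq\sqrt{2\lambda}\,s+2b$.

Outside an event of probability at most $2^{-n}$, some $Y_i$ is at most $\mu$. On $H_+$ all observations are then at most $M'=M+2\mu$, and
\begin{equation*}
|\overline Y-\theta|\leq b+|\xi(M)|+\frac1n\sum_{i=1}^n(Y_i^{M'}-Y_i^M)_+.
\end{equation*}
Since $\E(Y^{M'}-Y^M)_+\leq m(M')-m(M)+2\mu\beta\leq2b+2\mu\beta$, the right side has expectation $O(\sqrt\lambda)\rho$. Markov's inequality gives $\P[H_+,\ |\overline Y-\theta|>(\lambda+z)\rho]\to0$.

\medskip

(ii) \emph{The case $\nu<\lambda^6$.} With probability tending to one, Proposition \ref{prop:population} gives
\begin{equation*}
|\Yb{M_*}-\theta|\leq O(\log\lambda)\,(\rho+|\theta|/n).
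\end{equation*}
If $|\theta|/n\leq\sqrt\lambda\,\rho$, this is eventually at most $(\lambda+z)\rho$, and (\ref{eq:goal}) holds.

Otherwise $\rho<|\theta|/(n\sqrt\lambda)$, and by symmetry take $\theta>0$. Chebyshev's inequality gives
\begin{equation*}
\beta\leq\P\big[|Y^M-\theta|>\theta/5\big]\leq25n\rho^2/\theta^2=o(1/n).
\end{equation*}
With $M'=M+\theta/5$, one has $2b\geq m(M')-m(M)\geq(\theta/5)(\P[Y>M']-\beta)$, so $\P[Y>M']=o(1/n)$ as well. With probability tending to one, the whole sample therefore lies in $[4\theta/5,7\theta/5]$. Thus $\P[H]\to1$, and (\ref{eq:goal}) follows from (i).

\medskip

(iii) \emph{The case $\nu\geq\lambda^6$.} Here $s>0$ and $M/n=s/\sqrt\nu$. On the event of Theorem \ref{thm:finite}, the monotonicity of $\hat\sigma$ gives
\begin{equation} \label{eq:w_small}
\sup_{M'\leq M}w(M')\leq\frac Mn\Big(\sqrt{2h(n)\nu}+16h(n)\Big)\leq(\lambda+\varepsilon_n)s,
\end{equation}
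with deterministic $\varepsilon_n\to0$. Next, apply Proposition \ref{prop:maximal} on finite subsets of $[0,M]$, with the functions $\pm(y^{M'}-\mu^{M'})$ and $V=|y^{M'}-\mu^{M'}|$. By (\ref{eq:median}), $\E\sup_{M'\leq M}\pm\xi(M')\leq2\sqrt2\,s$. Both suprema are non-negative because $\xi(0)=0$. So, with probability tending to one,
\begin{equation} \label{eq:xi_small}
\sup_{M'\leq M}|\xi(M')|\leq\lambda s/4.
\end{equation}

Let $n$ be large, assume (\ref{eq:band}) and (\ref{eq:xi_small}), and suppose $|\Yb{M_*}-\theta|>(\lambda+z)\rho$. If $M_*>M$, then (\ref{eq:two_cases}) bounds the error by $b+\lambda s/4$, a contradiction. Hence $M_*\leq M$, and $|\Yb{M_*}-m(M)|>(\lambda+z)s$.

Consider an upward error, $\Yb{M_*}>m(M)+(\lambda+z)s$. Since $M_*$ is admissible, (\ref{eq:w_small}) gives
\begin{equation} \label{eq:upward}
\Yb{M'}>m(M)+(z-\varepsilon_n)s\quad\text{for all }M'\in[M_*,M].
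\end{equation}
In particular $\xi(M)/s>z-\varepsilon_n$. The variable $\xi(M)/s=S(M)/\sqrt\nu$ is a standardized sum of independent terms bounded by $2/\sqrt\nu\to0$. By Lindeberg's theorem, an upward error has probability at most $1-\Phi(z)+o(1)$. The same holds for a downward error.

Finally, only one of the two directions is possible for a given $n$ and $P$. After an upward error, (\ref{eq:xi_small}) and (\ref{eq:upward}) show that $m(M')-m(M)>-\lambda s/2$ throughout $[M_*,M]$, while $m(M_*)-m(M)>\lambda s/2$. So, as $M'$ decreases from $M$, the deterministic function $m(M')-m(M)$ reaches $\lambda s/2$ before it reaches $-\lambda s/2$. A downward error forces the opposite order. Together with (i), this proves (\ref{eq:goal}).
\end{proof}

For the lower bound, a slight asymmetry is hidden at one of $J$ well separated scales. An estimator with too small a price would reveal which scale it is. The next proposition limits the chance of doing so. Its proof is the likelihood ratio converse from channel coding \cite{verdu}.

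\begin{proposition} \label{prop:lower}
Let $J=J_n\to\infty$, fix $z\in\R$ and $\varepsilon>0$, and put $\tau=\sqrt{2\log J}+z$. Let $0<a_1<\cdots<a_J$ and $r_1,\ldots,r_J>0$ depend on $n$, with $\sum_jr_j\leq1$. Write $s_j=a_j\sqrt{r_j/n}$ and $\eta_j=\tau/\sqrt{nr_j}$, and assume
\begin{equation*}
\max_j\tau\eta_j\to0,\qquad\max_{j<J}\tau s_j/s_{j+1}\to0.
\end{equation*}
Let $P_0$ put mass $r_j/2$ on each of $\pm a_j$ for every $j$, and the remaining mass on $0$. Obtain $P_j$ from $P_0$ by changing the masses at $\pm a_j$ to $r_j(1\pm\eta_j)/2$. Then $P_j$ has mean $\theta_j=\tau s_j$, and every sequence of estimators $T$ satisfies
\begin{equation*}
\limsup_{n\to\infty}\ \min_{1\leq j\leq J}\P_j\big[|T-\theta_j|\leq(\tau-\varepsilon)s_j\big]\leq\Phi(z),
\end{equation*}
where $\P_j$ refers to a sample of size $n$ from $P_j$.
\end{proposition}

\begin{proof}
The mean is $a_jr_j\eta_j=\tau s_j$. Call the event in the statement $G_j$. It implies $T\in[\varepsilon s_j,2\tau s_j]$, so the $G_j$ are disjoint for large $n$. Choose $j$ with $\P_0[G_j]\leq1/J$, and let $D=d\P_j/d\P_0$. Then
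\begin{equation*}
\P_j[G_j]\leq\P_j[D>J/\tau]+\frac J\tau\,\P_0[G_j]\leq\P_j[\log D>\log J-\log\tau]+\frac1\tau.
\end{equation*}
Under $\P_j$, $\log D$ is a sum of $n$ independent terms, equal to $\log(1\pm\eta_j)$ with probabilities $r_j(1\pm\eta_j)/2$ and to zero otherwise. Its mean is $nr_j(\eta_j^2/2+O(\eta_j^4))=\tau^2/2+o(1)$, its variance is $\tau^2(1+o(1))$, and its terms tend to zero uniformly. Hence $(\log D-\tau^2/2)/\tau$ is asymptotically standard normal. Since $(\log J-\log\tau-\tau^2/2)/\tau\to-z$, the right side above tends to $\Phi(z)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:intro}]
If $z>\Phi^{-1}(1-\delta)$, Theorem \ref{thm:upper} shows that $T_n$ satisfies (\ref{eq:price}) with $\kappa=\lambda+z$ for all large $n$.

For the converse, let $z<\Phi^{-1}(1-\delta)$ and use Proposition \ref{prop:lower} with
\begin{equation*}
A=\log n,\qquad J=\left\lfloor\frac{A}{2\log A}\right\rfloor,\qquad a_j=A^j,\qquad r_j=A^{-j}.
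\end{equation*}
Then $\tau=\lambda+z+o(1)$. The assumptions hold because $nr_j\geq\sqrt n$ and $s_{j+1}/s_j=\sqrt A$. Under $P_j$, the variable $Y$ stochastically dominates $-Y$, $b(a_j)=0$, and
\begin{equation*}
\sigma(a_j)^2\leq\sum_{l\leq j}A^l+A^{2j}\sum_{l>j}A^{-l}\leq A^j\left(1+\frac{2}{A-1}\right).
\end{equation*}
Thus $\mathcal{R}_n(P_j)\leq(1+O(1/A))s_j$, and $(\tau-2\varepsilon)\mathcal{R}_n(P_j)\leq(\tau-\varepsilon)s_j$ for all $j$ when $n$ is large. As $\Phi(z)<1-\delta$, for large $n$ no estimator satisfies (\ref{eq:price}) on $P_1,\ldots,P_J$ with $\kappa\leq\tau-2\varepsilon$. Let $\varepsilon\downarrow0$ and $z\uparrow\Phi^{-1}(1-\delta)$.
\end{proof}

The dependence of (\ref{eq:width}) on the effective number of observations is also needed. Let $v=v_n\to\infty$ with $v\leq n$, and repeat the last argument with $A=\log v$ and $r_j=(v/n)A^{-j}$. Now $\nu(a_j)\leq v$ under $P_j$. So competing only with the levels that have $\nu(M)\leq v$ already costs at least $\sqrt{2\log\log v}+\Phi^{-1}(1-\delta)-o(1)$.

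\section{Algorithm and Practical Considerations} \label{sec:algorithm}

The band (\ref{eq:band}) holds at all levels at once. The rule can therefore be run on any grid $0=M_0<M_1<\cdots<M_k$, as fine as desired and chosen after seeing the data, with no loss in confidence.

Interpolate $\Yb{M}$, $w$ and $b$ linearly between grid points. The hypotheses of Proposition \ref{prop:balancing} are preserved. By convexity of the absolute value, a level in $[M_{j-1},M_j]$ is admissible exactly when its interpolated estimate lies in all the intervals
\begin{equation*}
I_l=\big[\Yb{M_l}-w(M_l),\ \Yb{M_l}+w(M_l)\big],\qquad l\geq j.
\end{equation*}
Algorithm \ref{alg} finds the estimate at the smallest admissible level. It keeps a running intersection of confidence intervals, as in \cite{goldenshluger}.

\begin{algorithm}
\caption{Continuous Balancing}\label{alg}
\begin{algorithmic}[1]
\State $I\leftarrow\R$
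\For{$j=k,k-1,\ldots,1$}
\State $I\leftarrow I\cap I_j$
\If{$I$ meets the segment joining $\Yb{M_{j-1}}$ and $\Yb{M_j}$}
\State $T\leftarrow$ the common point closest to $\Yb{M_{j-1}}$
\EndIf
\EndFor
\State \textbf{Return} $T$
\end{algorithmic}
\end{algorithm}

After sorting the $|Y_i|$, running sums give all the intervals, so the cost is $O(n\log n+k)$. With probability at least $1-\alpha$, the output satisfies $|T-\theta|\leq\min_j\{b(M_j)+2w(M_j)\}$.

The numerical constants in (\ref{eq:width}) are conservative and have not been tuned by simulation. For $\alpha=0.05$ and $n\leq10^9$, the multiplier $\sqrt{2h}$ lies between $8.4$ and $8.9$, so at such sample sizes the constants outweigh the iterated logarithm. The second term of (\ref{eq:width}) cannot simply be dropped. If $Y$ is Bernoulli with mean $\theta\leq1/(10n)$, the sample is identically zero with probability at least $0.9$. Then $b(1)=\hat\sigma(1)=0$, although $\theta$ remains unknown.

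\section{Examples} \label{sec:examples}

\subsection{Rates of Convergence}

If $Y$ has finite variance $\sigma^2$, letting $M\to\infty$ in Proposition \ref{prop:population} bounds the error by a constant times $\sigma\sqrt{L/n}+|\theta|L/n$. No iterated logarithm appears.

For heavier tails, suppose that for some $\gamma\in(1,2)$ and $\zeta\geq0$, as $y\to\infty$,
\begin{equation*}
\P[|Y|>y]=O(y^{-\gamma}),\qquad\big|\P[Y>y]-\P[Y<-y]\big|=O(y^{-\gamma-\zeta}).
\end{equation*}
Integrating gives $\sigma(M)^2=O(M^{2-\gamma})$ and $b(M)=O(M^{1-\gamma-\zeta})$. Fix $\alpha$. At $M=n^{1/\gamma}$ one has $\nu(M)=O(1)$, so Proposition \ref{prop:population} gives the usual rate $n^{-(1-1/\gamma)}$. At $M=(n/\log\log n)^{1/(\gamma+2\zeta)}$ it gives, on the same event,
\begin{equation*}
|\Yb{M_*}-\theta|=O\left(\left(\frac{\log\log n}{n}\right)^{\frac{\gamma+\zeta-1}{\gamma+2\zeta}}\right).
\end{equation*}
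This is polynomially faster whenever $\zeta>0$, and the rule uses neither $\gamma$ nor $\zeta$. In the normal example of Section \ref{sec:introduction}, a fixed level has zero bias and the error is $O(\sqrt{(\log\log n)/n})$.

\subsection{Discarding Large Terms} \label{subsec:discarding}

Define $b$, $\sigma$, $\mathcal{R}_n$ and the price of adaptation with $Y\mathbb{I}_{[|Y|\leq M]}$ in place of $Y^M$. Apply Proposition \ref{prop:lower} with
\begin{equation*}
J=\lfloor n/\log^3n\rfloor,\qquad a_j=n^j,\qquad r_j=1/J.
\end{equation*}
Its assumptions hold, since $\tau\eta_j=O(1/\sqrt{\log n})$ and $s_{j+1}/s_j=n$. Under $P_j$ again $b(a_j)=0$. The atoms beyond $a_j$ no longer contribute to the variance, so $\mathcal{R}_n(P_j)\leq(1+O(n^{-2}))s_j$. As in the proof of Theorem \ref{thm:intro}, the price of competing with this oracle is at least
\begin{equation*}
\sqrt{2\log n}+\Phi^{-1}(1-\delta)-o(1).
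\end{equation*}

\section{Conclusion}

The winsorization oracle can exploit cancellation between the tails of the importance sampling terms. A data-driven level matches it, for every law with a mean, up to the factor $\sqrt{2\log\log n}+\Phi^{-1}(1-\delta)+o(1)$, and no estimator has a smaller factor. Two questions are left open: whether the lower bound for discarding large terms is attained, and how far the constants in (\ref{eq:width}) can be reduced at moderate sample sizes.

\section*{Supplementary material}

\subsection*{Counter-example}

The bias $|m(M)-\theta|$ need not be monotone, as noted in \cite{orenstein}. One could ask for an oracle inequality with this bias in place of its envelope $b(M)$. The price is then at least of order $\sqrt n$, even when the constant $K$ in (\ref{eq:source}) is bounded.

\begin{example}
Fix an integer $N\geq5$ with $2/N<1-\delta$. Let $a=N\sqrt n$ and $\eta_j=j/(Na)$ for $0\leq j\leq N$. Let $P_j$ put mass $1/2$ on $1$, mass $(1-\eta_j)/4$ on $a$ and mass $(1+\eta_j)/4$ on $-a$. Its mean is $\theta_j=(1-j/N)/2$.

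For $M>0$ and $c=\min(M,a)$, the variable $Y^M$ lies in $[-c,c]$ and equals each endpoint with probability at least $1/5$. Hence $\sigma(M)\geq2c/5$, and $K=5$ is valid at every level. For $M\leq1$, $m(M)=M(1-\eta_j)/2$. So the level $2\theta_j/(1-\eta_j)\leq1$ has zero bias, and
\begin{equation*}
\inf_{M\geq0}\left\{|m(M)-\theta_j|+\frac{\sigma(M)}{\sqrt n}\right\}\leq\frac1{\sqrt n}.
\end{equation*}

If $\kappa<\sqrt n/(4N)$, the events $\{|T-\theta_j|\leq\kappa/\sqrt n\}$ are disjoint for any estimator $T$. One of them has probability at most $1/N$ under $\P_0$. The Kullback--Leibler divergence of $P_j$ from $P_0$ is at most the chi-squared divergence $\eta_j^2/2$. By Pinsker's inequality, $\P_j$ and $\P_0$ are within $1/(2N)$ in total variation. That event therefore has probability less than $1-\delta$ under its own $\P_j$, so the price is at least $\sqrt n/(4N)$.
\end{example}

\begin{thebibliography}{99}

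\bibitem{boucheron} Boucheron, S. and Thomas, M. (2015). Tail index estimation, concentration and adaptivity. \emph{Electronic Journal of Statistics}, 9:2751--2792.

\bibitem{bousquet} Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. \emph{Comptes Rendus Math\'ematique}, 334:495--500.

\bibitem{carpentier} Carpentier, A. and Kim, A. K. H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. \emph{Statistica Sinica}, 25:1133--1144.

\bibitem{catao} Cat\~ao, A., Resende, L. and Orenstein, P. (2025). Improved concentration for mean estimators via shrinkage. arXiv:2512.12750.

\bibitem{dang} Dang, T., Lee, J. C. H., Song, M. and Valiant, P. (2023). Optimality in mean estimation: beyond worst-case, beyond sub-Gaussian, and beyond $1+\alpha$ moments. arXiv:2311.12784.

\bibitem{gine} Gin\'e, E. and Koltchinskii, V. (2006). Concentration inequalities and asymptotic results for ratio type empirical processes. \emph{Annals of Probability}, 34:1143--1216.

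\bibitem{goldenshluger} Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. \emph{Mathematical Methods of Statistics}, 6:135--170.

\bibitem{gupta} Gupta, S., Lee, J. C. H. and Price, E. (2023). Finite-sample symmetric mean estimation with Fisher information rate. In \emph{Conference on Learning Theory}.

\bibitem{ionides} Ionides, E. L. (2008). Truncated importance sampling. \emph{Journal of Computational and Graphical Statistics}, 17:295--311.

\bibitem{jaeschke} Jaeschke, D. (1979). The asymptotic distribution of the supremum of the standardized empirical distribution function on subintervals. \emph{Annals of Statistics}, 7:108--115.

\bibitem{lepskii} Lepskii, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and its Applications}, 35:454--466.

\bibitem{lugosi} Lugosi, G. and Mendelson, S. (2021). Robust multivariate mean estimation: the optimality of trimmed mean. \emph{Annals of Statistics}, 49:393--410.

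\bibitem{oliveira} Oliveira, R. I., Orenstein, P. and Rico, Z. F. (2025). Finite-sample properties of the trimmed mean. arXiv:2501.03694.

\bibitem{orenstein} Orenstein, P. (2018). Robust importance sampling with adaptive winsorization. arXiv:1810.11130.

\bibitem{su} Su, Y., Srinath, P. and Krishnamurthy, A. (2020). Adaptive estimator selection for off-policy evaluation. In \emph{International Conference on Machine Learning}.

\bibitem{verdu} Verd\'u, S. and Han, T. S. (1994). A general formula for channel capacity. \emph{IEEE Transactions on Information Theory}, 40:1147--1157.

\end{thebibliography}

\end{document}
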